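# A Sharp Threshold in the Deterministic Query Complexity of the Multiplier Rule for Hartley Proper Efficiency with Lipschitz Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a Hartley properly efficient point of a problem with $n$ variables and $m$ Lipschitz objectives, Sach's rule provides at most $1+n$ multipliers, and one is enough if the objective map is single-valued. We determine how many multipliers must be allowed if they are to be found from values and Clarke subdifferentials. The dimensions, a solid ordering cone and a Hartley constant are fixed, and only queries are counted. For single-valued objectives and deterministic procedures the threshold is
$$k^*=\min\{m,\lfloor(\sqrt{8n+9}-1)/2\rfloor\}.$$
With at least $k^*$ multipliers, accuracy $\varepsilon$ is reached by $O(\log(1/\varepsilon))$ queries. A bounded number of queries gives exact multipliers if the subgradients come with matrices of the generalized Jacobian. With fewer multipliers, a power of $1/\varepsilon$ queries is necessary, even of the second kind. Randomization lowers the threshold to two when $m,n\ge2$. For set-valued objectives, every fixed number of multipliers requires a power of $1/\varepsilon$. All lower bounds are proved for unconstrained problems with a sufficiently large Hartley constant.

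**Key words:** Clarke subdifferential, multiplier rule, proper efficiency, query complexity, rank reduction.

## 1. Introduction

The proper efficiencies of Geoffrion [8], Hartley [12], Benson [4] and Henig [13] single out efficient solutions with bounded trade-offs; their mutual relations are described in [11]. They lead to multiplier rules in which the objectives carry strictly positive weights. For nonconvex set-valued problems such rules have been written with epiderivatives [9] and with coderivatives [1]. Sach [19] proposed to use the Clarke subdifferentials, with respect to $x$, of the functions
$$c_F(\zeta,x)=\min\{\zeta^ty: y\in F(x)\},$$
on the ground that epiderivatives are hard to find.

Consider Problem (P):
$$\text{minimize } F(x)\quad\text{subject to } x\in C.$$
Here $C\subset X=\mathbb R^n$ is closed, and $F$ is a locally Lipschitz map with nonempty compact convex values in $Y=\mathbb R^m$, ordered by a closed convex pointed cone $D$. Suppose that $(\zeta,x)\mapsto\partial c_F(\zeta,x)$ has a closed graph for $\zeta$ in the dual cone. By [19, Theorem 4.1], at a Hartley properly efficient point $(x_0,y_0)$ we have
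$$0\in\sum_{j=1}^k\partial c_F(\zeta_j,x_0)+N_C(x_0) \tag{1.1}$$
for some $k\le 1+n$ and strictly positive $\zeta_j$ with $c_F(\zeta_j,x_0)=\zeta_j^ty_0$. That paper asks when $k$ can be lowered to 1, and shows that this is possible if $F$ is single-valued [19, Theorem 4.3].

These are existence statements. We ask how far $k$ can be lowered if the multipliers have to be found from the objects occurring in (1.1). Put
$$\kappa=\max\Big\{r\in\mathbb N:\frac{r(r+1)}2\le 1+n\Big\}=\Big\lfloor\frac{\sqrt{8n+9}-1}2\Big\rfloor,\qquad k^*=\min\{m,\kappa\}.$$
The table gives the number of queries needed to satisfy (1.1) within $\varepsilon$. A query is *certified* if the subgradients come with matrices of the generalized Jacobian which produce them. We assume that $m\ge2$ and $\operatorname{int}D\neq\emptyset$. The lower bounds concern $C=X$ and a sufficiently large Hartley constant.

| Objective and procedure | Multipliers | Queries |
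|---|---|---|
| single-valued, deterministic | $k\ge k^*$ | $O(\log(1/\varepsilon))$; bounded, with $\varepsilon=0$, if certified |
| single-valued, deterministic | $k<k^*$ | at least of order $\varepsilon^{-1/(2(k+2)^3)}$, even if certified |
| single-valued, randomized | $k\ge2$ | $O(\log(1/\varepsilon))$ |
| single-valued, randomized | $k=1$, with $n\ge2$ | at least of order $\varepsilon^{-(\min\{m,n\}-1)/2}$, even if certified |
| set-valued, randomized | any fixed $k$ | at least of order $\varepsilon^{-(m-1)}$ |

The first two lines are our main result. For single-valued objectives, the bound $1+n$ can be improved constructively to about $\sqrt{2n}$, and no further. For instance, when $n=m=100$, thirteen multipliers can be found with logarithmically many queries and twelve cannot, although one multiplier always suffices.

Let us compare this with earlier work. We count queries in the sense of Nemirovski and Yudin [16]. Lower bounds for smooth multiobjective problems are given in [20]. For scalar Lipschitz problems, deterministic procedures are known to be much weaker than randomized ones in high dimension [6,14,15]. Those papers concern the search for a stationary *point*. Here the point is given, the dimensions are fixed, and the difficulty is governed by the number of multipliers. We know of no earlier bounds for this question. The number $\kappa$ comes from the rank bound of Barvinok [3] and Pataki [17], which we use as a tool. The main new construction, in Section 4, shows that no deterministic procedure can do better than this bound.

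Our constants depend on the dimensions, and we do not claim that the exponents in the table are optimal. The lower bounds measure the information contained in values and Clarke subdifferentials. They do not apply to procedures which can also evaluate directional derivatives at $x_0$ (see Remark 4.1).

We now fix the terminology. Closed unit balls are denoted by $B$, the distance from $a$ to a set $U$ by $d_U(a)$, and the Clarke normal cone $N_C(x_0)$ by $N_C$. We write
$$D^+=\{\zeta:\zeta^td\ge0\ \ \forall d\in D\},\qquad D^{+i}=\operatorname{int}D^+.$$
Fix a unit vector $e\in\operatorname{int}D$ and set
$$H=\{\zeta:e^t\zeta=1\},\quad \Delta=D^+\cap H,\quad \Delta^i=D^{+i}\cap H,\quad R=\max_{\zeta\in\Delta}\|\zeta\|\ge1 .$$

Let $x_0\in C$ and $y_0\in F(x_0)$. The point $(x_0,y_0)$ is *Hartley properly efficient with constant $M$* if $F(C)\cap(y_0-D)=\{y_0\}$ and the following holds. Whenever $y\in F(C)$ and a unit vector $\zeta\in D^+$ satisfy $\zeta^t(y-y_0)<0$, there is a unit vector $\tilde\zeta\in D^+$ with
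$$\zeta^t(y_0-y)\le M\tilde\zeta^t(y-y_0).$$

From now on $x_0=0$. Except in Section 6, $F$ belongs to the class $\mathcal F(M)$ of single-valued maps $X\to Y$ with Lipschitz constant 1 for which $x_0$ is Hartley properly efficient with constant $M$. Let $\partial F(x)$ be Clarke's generalized Jacobian. It is a compact convex set of $m\times n$ matrices of operator norm at most 1. For a set $\mathcal J$ of matrices write $\mathcal J^t\zeta=\{J^t\zeta:J\in\mathcal J\}$. By [5, Theorem 2.6.6],
$$\partial c_F(\zeta,x)=\partial F(x)^t\zeta .$$
We abbreviate $A(\zeta)=\partial c_F(\zeta,0)$.

A *query* is a pair $(\zeta,x)\in\Delta\times X$; by homogeneity this covers all weights in $D^+$. The *plain answer* consists of $F(x)$ and the whole set $\partial c_F(\zeta,x)$. A *certified answer* contains in addition a compact set $\mathcal G\subset\partial F(x)$ with $\mathcal G^t\zeta=\partial c_F(\zeta,x)$. A procedure knows $D$, $e$, $C$, $M$, $k$ and $\varepsilon$. It chooses its queries adaptively and must work for every admissible choice of the sets $\mathcal G$. Computations between queries are free.

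The procedure returns $\eta_1,\dots,\eta_k\in\Delta^i$ and $\lambda_1,\dots,\lambda_k\ge0$ with $\sum\lambda_j=1$. We call this a *$(k,\varepsilon)$-system* if the set
$$\sum_{j=1}^k\lambda_jA(\eta_j)+N_C$$
contains a vector of norm at most $\varepsilon$. For $\varepsilon=0$ this is (1.1), the multipliers being the nonzero vectors $\lambda_j\eta_j$.

**LEMMA 1.1** (see [19]). *There is a compact set $\Omega\subset\Delta^i$, depending only on $D,e,M$, such that for every $F\in\mathcal F(M)$ there are $\zeta_*\in\Omega$ and $J_*\in\partial F(0)$ with $J_*^t\zeta_*\in-N_C$.*

*Proof.* Fix a unit vector $\hat\zeta\in D^{+i}$ and put $\Gamma=\hat\zeta+M(D^+\cap B)$. By proper efficiency, the function $\max_{\zeta\in\Gamma}\zeta^t(F(x)-F(0))$ is nonnegative on $C$. Hence it is minimized on $C$ at $0$. Theorem 3.1 of [19], with no inclusion constraint, states that then $0\in A(\zeta)+N_C$ for some $\zeta\in\Gamma$. Take $\Omega=\{\zeta/e^t\zeta:\zeta\in\Gamma\}$. □

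For the lower bounds, fix a closed ball $\Omega_0\subset\Delta^i$ of $H$, of positive radius. Fix $\sigma>0$ with $\Omega_0+\sigma B\subset D^{+i}$, and put $M_0=1+R/\sigma$.

**LEMMA 1.2.** *Let $F$ be any set-valued map and $y_0\in F(0)$. If $\zeta_*\in\Omega_0$ and $\zeta_*^t(y-y_0)\ge0$ for all $y\in F(C)$, then $(0,y_0)$ is Hartley properly efficient with any constant $M\ge M_0$.*

*Proof.* Efficiency holds because $\zeta_*\in D^{+i}$. Let $\|\zeta\|=1$ and $\zeta^t(y-y_0)<0$. The vector $\eta=\zeta_*-\sigma\zeta$ lies in $D^{+i}$ and satisfies
$$\eta^t(y-y_0)\ge\sigma\zeta^t(y_0-y),\qquad \|\eta\|\le R+\sigma .$$
Take $\tilde\zeta=\eta/\|\eta\|$. □

## 2. A Reduction Theorem for the Number of Multipliers

The main result is obtained in three steps:

(i) We show that multipliers lying close together can be replaced by at most $\kappa$ multipliers.

(ii) We use this reduction to construct procedures for $k\ge k^*$.

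(iii) For $k<k^*$, we construct an objective on which a given deterministic procedure fails.

This section contains step (i). It rests on the following known result.

**LEMMA 2.1** [3,17]. *Let $\mathcal Z$ be the set of positive semidefinite real symmetric matrices of a given order which satisfy $l$ given linear equations. The rank $r$ of any extreme point of $\mathcal Z$ satisfies $r(r+1)/2\le l$.*

As in [7], we shall regard a rectangular matrix as a block of a positive semidefinite matrix and minimize the trace. Here the trace also keeps the new factors close to the old ones.

**REDUCTION THEOREM 2.1.** *Let $p\ge1$, $\theta>0$ and $\delta=\theta^2/(2p\kappa)$. Let $K_1,\dots,K_p$ be $m\times n$ matrices, and let $\bar\zeta,\zeta_1,\dots,\zeta_p\in Y$ satisfy $\|\zeta_i-\bar\zeta\|\le\delta$. Then there are an integer $1\le r\le\kappa$, a number $\gamma>0$, vectors $\eta_j\in Y$ and numbers $b_{ji}$ such that $\|\eta_j-\bar\zeta\|\le\theta$, $|b_{ji}-1|\le\theta$ and*
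$$\sum_{j=1}^r\Big(\sum_{i=1}^pb_{ji}K_i\Big)^t\eta_j=\gamma\sum_{i=1}^pK_i^t\zeta_i. \tag{2.1}$$

*Proof.* For a symmetric matrix $Z$ of order $p+m$, let $Z_i\in Y$ be the $i$th row of its upper right $p\times m$ block. Put $\Phi(Z)=\sum_iK_i^tZ_i\in X$. For $u=(b,\eta)\in\mathbb R^p\times Y$ we have
$$\Phi(uu^t)=\Big(\sum_ib_iK_i\Big)^t\eta .$$

Let $u_1,\dots,u_p$ be the unit vectors of $\mathbb R^p$, and set
$$y=(1,\dots,1,\bar\zeta),\qquad y_i=\Big(\sqrt\delta\,u_i,\frac{\zeta_i-\bar\zeta}{\sqrt\delta}\Big),\qquad Z^0=yy^t+\sum_iy_iy_i^t .$$
Then $\Phi(Z^0)=\sum_iK_i^t\zeta_i$, and $y^tZ^0y=\tau^2\|y\|^4$ for some $\tau\ge1$. If $Q$ is the orthogonal projector onto $y^\perp$, then
$$\operatorname{tr}(QZ^0)\le\sum_i\|y_i\|^2\le2p\delta .$$

Let $\mathcal Z$ consist of the positive semidefinite matrices satisfying the $1+n$ equations
$$\Phi(Z)=\Phi(Z^0),\qquad y^tZy=y^tZ^0y .$$
The minimizers of the trace on $\mathcal Z$ form a nonempty compact face. Let $Z$ be an extreme point of this face. By Lemma 2.1 its rank $r$ satisfies $1\le r\le\kappa$. Since $\operatorname{tr}Z-\operatorname{tr}(QZ)$ is constant on $\mathcal Z$, we have $\operatorname{tr}(QZ)\le2p\delta$.

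Write $Z=UU^t$, where $U$ has $r$ columns. Then $\|U^ty\|=\tau\|y\|^2$. After multiplying $U$ on the right by an orthogonal matrix, we may assume that every component of $U^ty$ equals $\tau\|y\|^2/\sqrt r$. The columns of $U$ then have the form $\tau r^{-1/2}(y+h_j)$ with $h_j\perp y$, and
$$\frac{\tau^2}r\sum_j\|h_j\|^2=\operatorname{tr}(QZ)\le2p\delta .$$
Thus $\|h_j\|\le\theta$. Write $y+h_j=(b_{j1},\dots,b_{jp},\eta_j)$. The equation $\Phi(Z)=\Phi(Z^0)$ becomes (2.1) with $\gamma=r/\tau^2$. □

Choose $0<\theta\le1/3$ with $\Omega+\theta B\subset D^{+i}$. In the rest of this section and in Section 3, $\delta$ is the number in Theorem 2.1 for this $\theta$ and $p=mn+1$. Note that $\delta\le\theta$.

**COROLLARY 2.1.** *Let $J_i$ be $m\times n$ matrices, $\zeta_i\in Y$ and $\alpha_i\ge0$, where $i$ takes at most $mn+1$ values and $\sum\alpha_i=1$. Suppose that all $\zeta_i$ lie within distance $\delta$ of one point of $\Omega$, and that $\sum\alpha_iJ_i^t\zeta_i\in-N_C$. Put $\bar J=\sum\alpha_iJ_i$. Then there are $r\le\kappa$, vectors $\eta_j\in\Delta^i$, numbers $\lambda_j>0$ with sum 1, and matrices*
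$$\tilde J_j\in\tfrac12\bar J+\tfrac12\operatorname{co}\{J_i\}\qquad(j=1,\dots,r)$$
*such that $\sum_j\lambda_j\tilde J_j^t\eta_j\in-N_C$.*

*Proof.* Add zero terms if necessary, and apply Theorem 2.1 to $K_i=\alpha_iJ_i$. Put
$$\sigma_j=\sum_ib_{ji}\alpha_i,\qquad \tilde J_j=\sigma_j^{-1}\sum_ib_{ji}\alpha_iJ_i .$$
Since $2/3\le b_{ji}\le4/3$, the coefficient of $J_i$ in this convex combination is at least $\alpha_i/2$. Hence $\tilde J_j$ lies in the stated set. The vectors $\eta_j$ lie in $D^{+i}$. Replace them by $\eta_j/e^t\eta_j$, and take $\lambda_j$ proportional to the original numbers $\sigma_je^t\eta_j$. The conclusion follows from (2.1), because $N_C$ is a cone. □

## 3. Finding $k^*$ Multipliers

We turn to step (ii). The second procedure below is a variant of the centre of gravity method (see [16]). It needs the following inequality.

**LEMMA 3.1** [10]. *A closed half-space containing the centroid of a convex body contains at least one third of its volume.*

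**THEOREM 3.1.** *Let $k\ge k^*$ and $M>0$. There is a constant $c$, depending only on $D,e,M,n$, for which the following hold on $\mathcal F(M)$.*

(a) *A deterministic procedure finds a $(k,0)$-system from at most $c$ certified queries. Plain queries suffice if $k\ge\min\{m,1+n\}$.*

(b) *For $0<\varepsilon\le1$, a deterministic procedure finds a $(k,\varepsilon)$-system from at most $c\ln(2/\varepsilon)$ plain queries.*

*Proof.* (a) Cover $\Omega$ by finitely many simplices of $H$, each with $m$ vertices and each lying within distance $\delta$ of a point of $\Omega$. Query $(\zeta,0)$ for all their vertices $\zeta$.

The vector $\zeta_*$ of Lemma 1.1 is a convex combination $\sum\alpha_i\zeta_i$ of the vertices of one simplex, and $J_*^t\zeta_i\in A(\zeta_i)$. Hence
$$0\in\sum_{i=1}^m\alpha_iA(\zeta_i)+N_C. \tag{3.1}$$
Since the sets $A(\zeta_i)$ are now known, the procedure can select some simplex and some convex coefficients satisfying (3.1). This is an $(m,0)$-system. Carathéodory's theorem reduces it to at most $1+n$ terms.

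It remains to treat $k\ge\kappa$ with certified answers. From the sets $\mathcal G$ select matrices $J_i\in\partial F(0)$ with $\sum\alpha_iJ_i^t\zeta_i\in-N_C$, and apply Corollary 2.1. By convexity the matrices $\tilde J_j$ belong to $\partial F(0)$. Thus $\tilde J_j^t\eta_j\in A(\eta_j)$, and we have a $(k,0)$-system.

(b) By (a) we may assume that $k\ge\kappa$. Let $\mathcal B$ be the unit ball of the operator norm, and put $\varepsilon'=\varepsilon/(2R)$. Cover $\Omega$ by finitely many sets $W=\Omega\cap(\bar\zeta+\delta B)$ with $\bar\zeta\in\Omega$. We treat these sets one after another.

For a given $W$, the procedure works in rounds. At the start of round $l$, let $\mathcal S_l$ be the compact set of all $J\in\mathcal B$ such that

- $J^t\zeta\in-N_C$ for some $\zeta\in W$;
- $J^t\eta\in A(\eta)$ for every weight $\eta$ queried so far.

If $\mathcal S_l$ is empty, pass to the next $W$. This never happens when $\zeta_*\in W$, since then $J_*\in\mathcal S_l$.

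Otherwise put $\mathcal K_l=\operatorname{co}\mathcal S_l+\varepsilon'\mathcal B$, and write its centroid as
$$\bar J+\varepsilon'E,\qquad \bar J=\sum_{i=1}^{mn+1}\alpha_iJ_i,$$
where $E\in\mathcal B$, $J_i\in\mathcal S_l$ and the $\alpha_i$ are convex coefficients. Choose $\zeta_i\in W$ with $J_i^t\zeta_i\in-N_C$. Since $N_C$ is convex, Corollary 2.1 applies and gives $\lambda_j,\eta_j,\tilde J_j$. Query the pairs $(\eta_j,0)$. If every $\tilde J_j^t\eta_j$ is within distance $\varepsilon$ of $A(\eta_j)$, we have a $(k,\varepsilon)$-system and stop.

Suppose that this distance exceeds $\varepsilon$ for some $j$. For every $J\in\mathcal K_{l+1}$, the vector $J^t\eta_j$ is within $\varepsilon'R=\varepsilon/2$ of $A(\eta_j)$. Consequently the matrix $J'=\tilde J_j+\varepsilon'E$ does not belong to $\mathcal K_{l+1}$. On the other hand,
$$J'=\tfrac12(\bar J+\varepsilon'E)+\tfrac12J''\quad\text{for some }J''\in\mathcal K_l .$$
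So $J'$ is the centroid of the body $\frac12\mathcal K_l+\frac12J''\subset\mathcal K_l$. Separating $J'$ from $\mathcal K_{l+1}$ and using Lemma 3.1, we obtain
$$\operatorname{vol}\mathcal K_{l+1}\le\big(1-\tfrac13\,2^{-mn}\big)\operatorname{vol}\mathcal K_l .$$

The first body is contained in $(1+\varepsilon')\mathcal B$, and every nonempty one contains a translate of $\varepsilon'\mathcal B$. Hence each $W$ takes at most
$$1+3mn\,2^{mn}\ln(1+1/\varepsilon')$$
rounds, each with at most $\kappa$ queries. □

**REMARK 3.1.** Part (a) extends to the set-valued constraint $G(x)\cap-E\ne\emptyset$ of [19], under the closedness assumption and condition (CQ) of [19, Theorem 3.1]. In the notation of that paper, replace $N_C$ by
$$\bigcup_{\mu\in E_0^+}\partial c_G(\mu,0)+N_C,$$
and assume that this set is known to the procedure. The proof of (a) uses only that it is a cone.

## 4. A Lower Bound for Fewer Multipliers

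In this section $C=X$, so that $N_C=\{0\}$. Bartl and Fabian [2] proved that every nonempty compact convex set of matrices is a generalized Jacobian. We need a version which also guarantees proper efficiency, and give a direct proof.

**LEMMA 4.1.** *Let $\mathcal J$ be a compact convex set of $m\times n$ matrices of norm at most $1/20$. Suppose that $J_*^t\zeta_*=0$ for some $J_*\in\mathcal J$ and $\zeta_*\in\Omega_0$. Then for every $r_0>0$ there is $F\in\mathcal F(M_0)$ such that $F(0)=0$, $\partial F(0)=\mathcal J$, and $F(x)=0$ for $\|x\|\ge r_0$.*

*Proof.* We may assume that $r_0\le1/(2R)$. Let $(E_l)_{l\ge1}$ be a sequence in $\mathcal J-J_*$ all of whose tails are dense in this set. Fix a unit vector $u\in X$, and put
$$x_l=2^{-l}u,\qquad r_l=4^{-l}/8,\qquad \phi_l(v)=\min\{1,\max\{0,l^{-1}\ln(1/v)\}\},$$
with $\phi_l(0)=1$. The balls $x_l+r_lB$ are disjoint. Define
$$h(x)=\phi_l(\|x-x_l\|/r_l)\,E_l(x-x_l)$$
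on the $l$th ball, and $h=0$ outside these balls.

On the $l$th ball we have $r_l\le\|x\|^2/2$. Since $\|E_l\|\le1/10$, it follows that $\|h(x)\|\le\|x\|^2/20$ on $X$. Wherever the derivative of $h$ exists on the $l$th ball, it differs from an element of $[0,1]E_l$ by a matrix of norm at most $\|E_l\|/l$. (On the two spheres where $\phi_l$ has a corner, use one-sided limits.) In particular, $h$ has Lipschitz constant $1/5$. Also $h'=E_l$ near $x_l$.

Put
$$g(x)=J_*x+h(x)+\frac R{20}\|x\|^2e .$$
Then $\zeta_*^tg\ge0$, and $g$ has Lipschitz constant $3/10$ on $r_0B$. Set
$$F(x)=\min\{1,\max\{0,2-2\|x\|/r_0\}\}\,g(x).$$
This map has Lipschitz constant $9/10$ and satisfies $\zeta_*^tF\ge0$. By Lemma 1.2 it belongs to $\mathcal F(M_0)$.

Every limit of derivatives of $F$ at points tending to $0$ lies in $J_*+[0,1](\mathcal J-J_*)\subset\mathcal J$. Conversely, $F'(x_l)=J_*+E_l+o(1)$, so every element of $\mathcal J$ is such a limit. Thus $\partial F(0)=\mathcal J$. □

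For $2\le q\le m$, choose orthonormal vectors $e_1=e,e_2,\dots,e_q$ in $Y$, and define
$$\Pi\zeta=R^{-1}(e_1^t\zeta,\dots,e_q^t\zeta),\qquad P=\Pi\Delta,\qquad P_0=\Pi\Omega_0. \tag{4.1}$$
The set $P$ lies in the unit ball of $\mathbb R^q$, and all its points have first coordinate $1/R$. The set $P_0\subset P$ is a ball of dimension $q-1$.

**THEOREM 4.1.** *Let $C=X$, $M\ge M_0$ and $1\le k<k^*$. Suppose that a deterministic procedure finds a $(k,\varepsilon)$-system for every $F\in\mathcal F(M)$ from at most $T$ certified queries. Then $\varepsilon>0$ and*
$$T+k\ge c\,\varepsilon^{-1/(2(k+2)^3)},$$
*where $c>0$ depends only on $D,e,\Omega_0,k$.*

*Proof.* Put $q=k+1$ and $N=T+k$, and use (4.1). The assumption $k<k^*$ means that
$$q\le m,\qquad q(q+1)/2-1\le n .$$
Hence the space of symmetric $q\times q$ matrices with zero $(1,1)$ entry, equipped with the Frobenius norm, can be identified with a subspace of $X$.

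We shall answer the queries first and define $F$ afterwards. The difficulty is that each answer must be the whole subdifferential of the final map. Later choices may therefore neither enlarge nor shrink an earlier answer. We achieve this by sums along chains, of the kind used in [18] for cyclically monotone maps.

*Step 1: Chains.* For $a,b\in P$ put
$$w(a,b)=aa^t-\tfrac12(ab^t+ba^t).$$
This matrix has zero $(1,1)$ entry and norm at most 2, and $w(a,a)=0$. A *chain* is a finite sequence $\pi=(p_0,\dots,p_l)$ in $P$. Define the $m\times n$ matrix $J_\pi$ by
$$J_\pi^t\zeta=(e^t\zeta)\Big[\sum_{i=0}^{l-1}w(p_i,p_{i+1})+p_lp_l^t\Big]-\tfrac12\big(p_l(\Pi\zeta)^t+(\Pi\zeta)p_l^t\big).$$
The right-hand side has zero $(1,1)$ entry, and $\|J_\pi\|\le2l+2$. For $\zeta\in\Delta$ and $z=\Pi\zeta$ the formula becomes
$$J_\pi^t\zeta=w(p_0,p_1)+\dots+w(p_{l-1},p_l)+w(p_l,z). \tag{4.2}$$
In particular:

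$(*)$ Appending copies of $\Pi\zeta$ to $\pi$ does not change $J_\pi^t\zeta$.

For an orthogonal projector $Q$ of $\mathbb R^q$ we have
$$2\operatorname{tr}(Qw(a,b))=\|Qa\|^2-\|Qb\|^2+\|Q(a-b)\|^2 .$$
Sum this identity along (4.2), and drop all squared differences except the last. Writing $s=p_0$ and $a=p_l$, we get
$$2\operatorname{tr}(QJ_\pi^t\zeta)\ge\|Qs\|^2+\|Qa\|^2-2(Qa)^t(Qz). \tag{4.3}$$

*Step 2: The answers.* We may assume that the procedure never repeats a query and stops after at most $T$ queries, whatever it is told. To every query with $x\neq0$ we answer that the value, the subdifferential and $\mathcal G$ are zero. We also declare $F(0)=0$.

Let $\zeta_1,\zeta_2,\dots$ be the weights queried at $x=0$. When the procedure stops, append its output weights $\eta_1,\dots,\eta_k$ to this list. Add arbitrary elements of $\Delta$ until the list has length $N$. Put $a_i=\Pi\zeta_i$.

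Let $\rho=c_1N^{-k}$, where $0<c_1\le1/R$ is a constant to be chosen. Let $S_i$ be the set of all $s\in P_0$ such that $d_U(s)\ge\rho$ for every linear subspace $U$ spanned by at most $k$ of the vectors $a_1,\dots,a_i$. These sets are compact and decrease with $i$.

We claim that $S_N\ne\emptyset$ for a suitable $c_1$. The zero subspace excludes no point, since $\|s\|\ge1/R$. There are at most $N^k$ other subspaces $U$, and each is proper. Choose a unit vector $\ell=(\ell^1,\ell')$ orthogonal to $U$. Since $U$ contains a point of $P$, we have $|\ell^1|\le R\|\ell'\|$, whence $\|\ell'\|\ge1/(R+1)$. So the points of $P_0$ excluded by $U$ lie in a slab of width $2(R+1)\rho$. For $c_1$ small enough, independently of $N$, these slabs have total volume less than that of $P_0$. This proves the claim.

Let $\mathcal C_i$ be the set of all chains which have $N-i+2$ points, start in $S_i$ and end at $a_i$. Put
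$$\mathcal J_i=\operatorname{co}\{J_\pi:\pi\in\mathcal C_1\cup\dots\cup\mathcal C_i\}.$$
This compact set depends only on $\zeta_1,\dots,\zeta_i$. To the query $(\zeta_i,0)$ we answer with
$$\mathcal G=(80N)^{-1}\mathcal J_i\quad\text{and}\quad\mathcal G^t\zeta_i .$$

*Step 3: The objective.* Choose $s_*\in S_N$. Let $\mathcal C_{N+1}$ consist of the one-point chain $(s_*)$, and define $\mathcal J_{N+1}$ by the same formula as above. We claim that
$$\mathcal J_{N+1}^t\zeta_i=\mathcal J_i^t\zeta_i\qquad(i\le N). \tag{4.4}$$
Indeed, a chain in $\mathcal C_j$ with $j>i$ starts in $S_i$ and has fewer than $N-i+2$ points. Appending copies of $a_i$ turns it into a chain in $\mathcal C_i$. Thus (4.4) follows from $(*)$.

All matrices in $\mathcal J_{N+1}$ have norm at most $4N$. If $\zeta_*\in\Omega_0$ and $\Pi\zeta_*=s_*$, then $J_{(s_*)}^t\zeta_*=0$. Apply Lemma 4.1 to $(80N)^{-1}\mathcal J_{N+1}$, with $r_0$ smaller than the norm of every nonzero queried point. By (4.4), all our answers are correct for the resulting map $F\in\mathcal F(M)$.

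*Step 4: The output is inaccurate.* Put
$$\beta=\rho^2/8,\qquad \omega=\frac{\beta^{q(q+1)/2}}{2q}<\rho .$$
We shall prove that
$$2\sqrt q\,\|\xi\|>\beta^q\omega^2\qquad\text{for all }\xi\in\sum_{j=1}^k\lambda_j\mathcal J_{N+1}^t\eta_j. \tag{4.5}$$

Suppose that some $\xi$ violates (4.5). Write it as a finite convex combination of vectors $J_\pi^t\eta_j$, where $\pi\in\mathcal C_I$ and $1\le I\le N+1$. Regard the coefficients as probabilities. Then the index $I$, the first point $s$ and last point $a$ of $\pi$, and $z=\Pi\eta_j$ are random variables. If $I\le N$, then $s\in S_I$ and $a=a_I$. If $I=N+1$, then $s=a=s_*$.

Let $U$ be a subspace of $\mathbb R^q$, and let $Q$ be the projector onto $U^\perp$. Taking expectations in (4.3) and using $\operatorname{tr}(Q\xi)\le\sqrt q\,\|\xi\|$, we obtain
$$\mathbb E\,d_U(s)^2+\mathbb E\,d_U(a)^2\le2\,\mathbb E\,[d_U(a)d_U(z)]+\beta^q\omega^2. \tag{4.6}$$
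Let $V$ be the span of $\Pi\eta_1,\dots,\Pi\eta_k$. It is a proper subspace containing $z$. For $U=V$, inequality (4.6) and Markov's inequality give
$$\mathbb P(d_V(a)>\omega)\le\beta^q. \tag{4.7}$$
For arbitrary $U$, since $\|z\|\le1$, it gives
$$\mathbb E\,d_U(s)^2\le2\,\mathbb E\,d_U(a)+\beta^q. \tag{4.8}$$

We now construct indices $i_1,\dots,i_q\le N$. Writing $U_0=\{0\}$ and $U_j=\operatorname{span}\{a_{i_1},\dots,a_{i_j}\}$, we require
$$d_V(a_{i_j})\le\omega,\qquad d_{U_{j-1}}(a_{i_j})\ge\beta^j,\qquad \mathbb P\big(I\ge\max\{i_1,\dots,i_j\}\big)\ge\beta^j. \tag{4.9}$$

Suppose that $j\le k$ indices have been constructed. On the event $I\ge\max\{i_1,\dots,i_j\}$ we have $d_{U_j}(s)\ge\rho$, by the definition of the sets $S_i$. For $j=0$ this event is the whole space. Hence (4.8) yields
$$8\beta^{j+1}=\rho^2\beta^j\le2\,\mathbb E\,d_{U_j}(a)+\beta^{j+1}.$$
So $\mathbb E\,d_{U_j}(a)\ge3\beta^{j+1}$. As $d_{U_j}(a)\le1$, it follows that
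$$\mathbb P\big(d_{U_j}(a)\ge\beta^{j+1}\big)\ge2\beta^{j+1}.$$
By (4.7), the event
$$\{d_{U_j}(a)\ge\beta^{j+1},\ d_V(a)\le\omega\}$$
has probability at least $\beta^{j+1}$.

Let $i_{j+1}$ be the least value of $I$ on this event. It is at most $N$, because $d_V(s_*)\ge\rho>\omega$. The first two conditions in (4.9) hold for $j+1$. Moreover, $\mathbb P(I\ge i_{j+1})\ge\beta^{j+1}$. The event $I\ge\max\{i_1,\dots,i_{j+1}\}$ coincides either with $\{I\ge i_{j+1}\}$ or with $\{I\ge\max\{i_1,\dots,i_j\}\}$. So the third condition holds too, and the construction is complete.

The second condition in (4.9) implies
$$|\det(a_{i_1},\dots,a_{i_q})|\ge\beta^{q(q+1)/2}=2q\omega .$$
Now compute the determinant in an orthonormal basis whose first vector is orthogonal to $V$. The entries of the first row have absolute value at most $\omega$. Their cofactors have absolute value at most 1, by Hadamard's inequality. Hence the determinant has absolute value at most $q\omega$. This contradiction proves (4.5).

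Finally, $\beta^q\omega^2$ is a positive constant times $N^{-2k(k+1)(k+3)}$. Since the output is a $(k,\varepsilon)$-system for $F$, inequality (4.5) and the factor $(80N)^{-1}$ give
$$\varepsilon\ge c_2N^{-2k(k+1)(k+3)-1}\ge c_2N^{-2(k+2)^3}$$
with $c_2>0$. The theorem follows. □

**COROLLARY 4.1.** *Let $C=X$ and $M\ge M_0$. For deterministic procedures on $\mathcal F(M)$, each of the following statements is equivalent to $k\ge k^*$.*

(i) *A $(k,0)$-system can be found from a bounded number of certified queries.*

(ii) *A $(k,\varepsilon)$-system can be found from $O(\log(1/\varepsilon))$ plain queries as $\varepsilon\downarrow0$.*

(iii) *A $(k,\varepsilon)$-system can be found from $\varepsilon^{-o(1)}$ certified queries as $\varepsilon\downarrow0$.*

*Proof.* Combine Theorems 3.1 and 4.1. □

**REMARK 4.1.** The maps of Lemma 4.1 are differentiable at $0$, with derivative $J_*$. Knowledge of this derivative would yield an exact multiplier at once. Theorem 4.1 therefore quantifies what can be lost when tangential derivatives are replaced by Clarke subdifferentials.

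**REMARK 4.2.** The map $A$ has Lipschitz constant 1 in the Hausdorff metric. Querying an $\varepsilon$-net of $\Omega$ thus yields a $(1,\varepsilon)$-system with $O(\varepsilon^{-(m-1)})$ queries. So, under the assumptions of Theorem 4.1, the optimal number of queries lies between two powers of $1/\varepsilon$.

## 5. Randomized Procedures

The proof of Theorem 4.1 uses the fact that the queries can be predicted. We show that this is essential when $k\ge2$, but not when $k=1$. A randomized procedure is said to *succeed* if, for every map in the class and every admissible way of answering, it returns a $(k,\varepsilon)$-system with probability at least $1/2$.

**THEOREM 5.1.** *Let $0<\varepsilon\le1$.*

(a) *If $k\ge2$, a randomized procedure succeeds on $\mathcal F(M)$ with at most $c\ln(2/\varepsilon)$ plain queries.*

(b) *Let $k=1$, $n\ge2$, $C=X$ and $M\ge M_0$. If a randomized procedure succeeds on $\mathcal F(M)$ with at most $T$ certified queries, then*
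$$T+1\ge c'\varepsilon^{-(\min\{m,n\}-1)/2}.$$

*The positive constants $c,c'$ do not depend on $\varepsilon$.*

*Proof.* (a) Let $\theta>0$ satisfy $\Omega+\theta B\subset D^{+i}$. Let $\nu$ be the uniform probability measure on $\Delta$. Denote by $v$ the measure of a ball of $H$ with radius $\theta$ and centre in $\Omega$.

Consider the matrices $J$ with $\|J\|\le1$ such that $J^t\zeta\in-N_C$ for some $\zeta\in\Omega$. Choose an $(\varepsilon/R)$-net $\mathcal S$ in this set with at most $(1+2R/\varepsilon)^{mn}$ elements. Say that $J$ *fits* at $\eta$ if $J^t\eta$ is within distance $\varepsilon$ of $A(\eta)$. An element of $\mathcal S$ nearest to $J_*$ fits at every $\eta\in\Delta$.

Query $(\eta,0)$ for $\lceil8v^{-1}\ln(4|\mathcal S|)\rceil$ independent samples $\eta$ from $\nu$. Select $J\in\mathcal S$ which fits at all of them. By the union bound, with probability at least $3/4$ every such $J$ fits outside a set of measure at most $v/8$.

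Choose $\zeta\in\Omega$ with $J^t\zeta\in-N_C$, and choose $u$ uniformly in $e^\perp\cap\theta B$. Return the weights $\zeta+u$ and $\zeta-u$, with coefficients $1/2$. On the event just described, $J$ fits at both weights with conditional probability at least $3/4$. In that case we have a $(2,\varepsilon)$-system, since
$$\tfrac12J^t(\zeta+u)+\tfrac12J^t(\zeta-u)=J^t\zeta\in-N_C .$$

(b) Use (4.1) with $q=\min\{m,n\}$, and regard $\mathbb R^q$ as a subspace of $X$. By decreasing $c'$ we may assume that $\tau=80R\varepsilon$ is less than $1/2$. Let $\mathcal J_0$ consist of the matrices $J$ with
$$J^t=\tfrac1{40}(\mathrm{Id}-E)\Pi,\qquad\|E\|\le1-\tau .$$
For $\zeta\in\Delta$ and $z=\Pi\zeta$, the set $\mathcal J_0^t\zeta$ is the ball of $\mathbb R^q$ with centre $z/40$ and radius $(1-\tau)\|z\|/40$. Its distance from the origin is at least $2\varepsilon$.

For $s\in P_0$ define
$$J_s^t=\tfrac1{40}\big(\mathrm{Id}-ss^t/\|s\|^2\big)\Pi .$$
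Then $J_s^t\zeta\in\mathcal J_0^t\zeta$ whenever the angle between $s$ and $z$ has sine at least $\sqrt{2\tau}$. This sine is at least $d_{\mathbb Rs}(z)$. Comparing first coordinates gives $\|z-s\|\le(1+R)\,d_{\mathbb Rs}(z)$. Thus, with $\rho=(1+R)\sqrt{2\tau}$,
$$\|\Pi\zeta-s\|\ge\rho\ \Longrightarrow\ J_s^t\zeta\in\mathcal J_0^t\zeta. \tag{5.1}$$
Choose $K\ge c_1\rho^{-(q-1)}$ points $s\in P_0$ at mutual distances at least $2\rho$, where $c_1>0$ depends only on $P_0$.

Consider a *reference run*, stopped after at most $T$ queries. In it, all answers at $x\ne0$ are zero, and the answers at $0$ are $F(0)=0$, $\mathcal G=\mathcal J_0$ and $\mathcal J_0^t\zeta$. Choose $r_0>0$ so small that this run queries a point with $0<\|x\|\le r_0$ with probability at most $1/4$.

Say that a weight $\zeta$ *hits* $s$ if $\|\Pi\zeta-s\|<\rho$. Each weight hits at most one of the chosen points. Hence some chosen $s$ is hit by a queried or returned weight with probability at most $(T+1)/K$.

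Since $J_s^t\zeta_*=0$ when $\Pi\zeta_*=s$, Lemma 4.1 applies to $\operatorname{co}(\mathcal J_0\cup\{J_s\})$ and $r_0$. Let $F$ be the resulting map. Outside the two events above, (5.1) shows that the reference answers are correct for $F$ and that the output is not a $(1,\varepsilon)$-system. Therefore
$$\frac12\le\frac14+\frac{T+1}K,$$
which proves (b). □

## 6. An Example with a Set-Valued Objective

The procedures of Sections 3 and 5 rely on the linear selection $\zeta\mapsto J_*^t\zeta$ of $A$. Our last example shows that the logarithmic bounds do not extend to the set-valued objectives of [19, Theorem 4.1]. Plain answers and $(k,\varepsilon)$-systems are defined as before.

**EXAMPLE 6.1.** Let $C=X$ and $0<\varepsilon\le1/2$. Let $u$ be the first unit vector of $X$, and write $v=u^tx$. For $s\in\Omega_0$ put
$$L_s=\frac1{2R}(\mathrm{Id}-es^t)B\subset B .$$
Then $s^ty=0$ for $y\in L_s$, and
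$$\min_{y\in L_s}\zeta^ty=-\frac{\|\zeta-s\|}{2R}\qquad(\zeta\in\Delta).$$

Given $r_0>0$, let $\psi_-(v)=\max\{0,\min\{-v,r_0+v\}\}$. Let $\psi_+$ be the continuous function which vanishes outside $[0,r_0]$, is affine on $[r_0/2,r_0]$, and has slopes $2\varepsilon$ and $1$ alternately on the intervals $[2^{-l-1}r_0,2^{-l}r_0]$, $l\ge1$. Define
$$F_s(x)=\psi_-(v)L_s+\psi_+(v)e .$$

This map has compact convex values and Lipschitz constant 1, and $F_s(0)=\{0\}$. Since $s^ty\ge0$ on $F_s(X)$, Lemma 1.2 shows that $(0,0)$ is Hartley properly efficient with constant $M_0$.

The function $c_{F_s}(\zeta,\cdot)-c_{F_s}(\zeta',\cdot)$ has Lipschitz constant $\|\zeta-\zeta'\|$. Hence
$$\partial c_{F_s}(\zeta',x)\subset\partial c_{F_s}(\zeta,x)+\|\zeta-\zeta'\|B .$$
Together with closedness in $x$, this shows that $(\zeta,x)\mapsto\partial c_{F_s}(\zeta,x)$ has a closed graph. Thus all assumptions of [19, Theorem 4.1] hold.

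For $\zeta\in\Delta$ and $v=0$ we have
$$\partial c_{F_s}(\zeta,x)=\operatorname{co}\Big([2\varepsilon,1]\cup\Big\{\frac{\|\zeta-s\|}{2R}\Big\}\Big)u .$$
This set equals $[2\varepsilon,1]u$ whenever $\|\zeta-s\|\ge4R\varepsilon$. Consequently every $(k,\varepsilon)$-system contains a weight at distance less than $4R\varepsilon$ from $s$.

Suppose that a randomized procedure succeeds on all these maps with at most $T$ plain queries. Choose $K\ge c_1\varepsilon^{-(m-1)}$ points of $\Omega_0$ at mutual distances at least $8R\varepsilon$. In the reference run, give the value $\{0\}$ everywhere, the subdifferential $\{0\}$ for $v\ne0$, and the subdifferential $[2\varepsilon,1]u$ for $v=0$.

Take $r_0$ so small that a query with $0<|v|\le r_0$ occurs with probability at most $1/4$. For some chosen $s$, a queried or returned weight lies at distance less than $4R\varepsilon$ from $s$ with probability at most $(T+k)/K$. Outside these two events, the reference run is a run on $F_s$ and its output fails. Hence
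$$T+k\ge\tfrac14c_1\,\varepsilon^{-(m-1)} .$$
So for set-valued objectives every fixed number of multipliers, including $1+\dim X$, requires at least of the order of $\varepsilon^{-(m-1)}$ queries, even with randomization.
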